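# ON THE SPEED OF CONVERGENCE OF THE OPTIMAL BANDWIDTH FOR KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* When a band-limited density is estimated with a symmetric superkernel, the bandwidth $h_{0,n}$ minimizing the exact mean integrated squared error is known to have a positive limit, under a no-gap condition on one of the two Fourier transforms. In that setting we find all the monotone orders at which the limit can be approached. A nonincreasing positive sequence $\varepsilon_n\to0$ is the order of the distance to the limit, for some kernel and some density, if and only if $\sum n^{-5/4}\log(1/\varepsilon_n)<\infty$. We also give a sharp test for the attainable upper bounds with each fixed superkernel, and with the sinc kernel, for which $5/4$ becomes $3/2$. If both transforms have gaps, the optimal bandwidth can be eventually constant. Finally, $\sum 1/(n^2h_{0,n})<\infty$ for every square integrable density, and this is sharp for each symmetric kernel that satisfies the usual existence conditions and has a finite absolute moment of some positive order.

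*Key words and phrases:* Band-limited density, Hardy space, mean integrated squared error, optimal bandwidth, sinc kernel, superkernel.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent observations from a density $f\in\mathcal L_2$ on the real line. Given a kernel $K$ and a bandwidth $h>0$, consider the estimator

$$f_{n,h}(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big)$$

and its mean integrated squared error (MISE),

$$M_{f,n}(h)=E_f\int[f_{n,h}(x)-f(x)]^2dx.$$

We write $R(g)=\int g^2$ and $\varphi_g(t)=\int e^{itx}g(x)dx$. Throughout, a *kernel* is a symmetric, bounded, integrable function with $\int K=1$, continuous at zero and such that $R(K)<2K(0)$. It is a *superkernel* if $\varphi_K=1$ near the origin. The sinc kernel $\sin x/(\pi x)$, with $\varphi_K=I_{[-1,1]}$, is not integrable, and is included only where we name it.

Chacón, Montanero, Nogales and Pérez (2007), henceforth CMNP, proved that $M_{f,n}$ has a minimizer $h_{0,n}(f)$ and that $nh_{0,n}(f)\to\infty$. They also showed that $h_{0,n}(f)\to0$ unless $K$ is a superkernel and $f$ is *band-limited*, meaning that $\varphi_f$ has bounded support. In that case, under a no-gap condition recalled below, $h_{0,n}(f)$ tends to the largest bandwidth that makes the estimator unbiased.

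The parametric MISE rate for band-limited densities is classical; see Watson and Leadbetter (1963), Davis (1977) and Ibragimov and Khasminskii (1982). Chacón, Montanero and Nogales (2007) proposed attaining it by using the limit of $h_{0,n}(f)$ as the bandwidth. Chacón, Monfort and Tenreiro (2014) extended the limit theorem to distribution function estimation, and Glad, Hjort and Ushakov (2007) studied the equation that $h_{0,n}(f)$ solves for the sinc kernel. As far as we know, the speed of convergence to a positive limit has been found only in examples, such as the order $n^{-1/2}$ in Example 2 of CMNP.

How close to its limit can the optimal bandwidth be, and how little can be lost by using the limit instead? Section 2 shows that integrability of $f$ and $K$ alone imposes a lower bound $\exp\{-o(n^{1/4})\}$ on both quantities in the setting of CMNP. It identifies all the possible monotone orders of convergence, and shows by an example that the bound can fail without the no-gap condition. Section 3 gives a sharp counterpart of the statement $nh_{0,n}(f)\to\infty$. The proofs are in Section 4.

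The minimizer need not be unique, and our results hold for every choice of it. A *rate* will mean a nonincreasing sequence of positive numbers tending to zero.

## 2. Speed of Convergence to a Positive Limit

We use the following constants of CMNP:

$$\begin{aligned}
C_f&=\sup\{r\ge0:\varphi_f\ne0\text{ a.e. on }[0,r]\},& D_f&=\sup\{t\ge0:\varphi_f(t)\neq0\},\\
S_K&=\inf\{t\ge0:\varphi_K(t)\ne1\},& T_K&=\inf\{r\ge0:\varphi_K\neq1\text{ a.e. on }[r,\infty)\}.
\end{aligned}$$

Let $f$ be band-limited, let $K$ be a superkernel or the sinc kernel, and put $h_\star=S_K/D_f$. This bandwidth gives zero bias, and $h_{0,n}(f)\ge h_\star$. For superkernels, Theorem 3(b) of CMNP states that $h_{0,n}(f)\to h_\star$ under the no-gap condition

$$S_K=T_K\quad\text{or}\quad C_f=D_f.\tag{1}$$

We study the relative distance to $h_\star$ and the relative loss from using $h_\star$:

$$d_n=\frac{h_{0,n}(f)}{h_\star}-1,\qquad r_n=\frac{M_{f,n}(h_\star)}{M_{f,n}(h_{0,n}(f))}-1.$$

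Neither changes when $f$ or $K$ is rescaled.

**Theorem 1.** *For a rate $\{\varepsilon_n\}$, the following are equivalent.*

(a) $\sum_n n^{-5/4}\log(1/\varepsilon_n)<\infty$.

(b) *There are a superkernel with $S_K=T_K=1$ and a density with $C_f=D_f=1$ such that $\varepsilon_n\le h_{0,n}(f)-1\le3\varepsilon_n$ for all large $n$.*

(c) *$d_n=O(\varepsilon_n)$ for some superkernel and some band-limited density.*

(d) *$r_n=O(\varepsilon_n)$ for some superkernel and some band-limited density.*

*Moreover, for every superkernel and every band-limited density, $d_n$ and $r_n$ are positive for all $n$, and $\min(d_n,r_n)\ge\exp\{-o(n^{1/4})\}$.*

Thus every polynomial order occurs, and so does arbitrarily slow convergence. In particular, no uniform order of convergence can be added to the theorem of CMNP. At the other extreme, the order

$$\exp\{-n^{1/4}/(\log n)^a\}$$

occurs if and only if $a>1$.

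The exponent comes from the behavior of the two transforms at the edges $D_f$ and $S_K$. For $y>0$, define the positive numbers $\omega_f(y)$ and $\omega_K(y)$ by

$$\omega_f(y)^2=\frac1y\int_0^y|\varphi_f(D_fe^{-s})|^2ds,\qquad
\omega_K(y)^2=\frac1y\int_0^y\{1-\varphi_K(S_Ke^{s})\}^2ds.$$

Informally, the bias can keep the optimal bandwidth within distance $y$ of $h_\star$ only if $\omega_f(y)^2\omega_K(y)^2$ is at least of order $1/n$. An inequality of Hardy and Littlewood makes each of $\omega_f$ and $\omega_K$ integrable against $dy/y$ near zero, and the borderline for this is $1/\log(1/y)$. Together these lead to $\log^4(1/y)\approx n$.

The same quantities give the exact answer for a fixed kernel, with no further regularity assumption. Let

$$\Lambda_K(\varepsilon)=\int_{\min(\varepsilon,1)}^1\frac{dy}{y\,\omega_K(y)}.$$

**Theorem 2.** *Let $K$ be a superkernel or the sinc kernel. For a rate $\{\varepsilon_n\}$, the following are equivalent.*

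(a) *$\sum_n n^{-3/2}\Lambda_K(c\varepsilon_n)<\infty$ for some $c>0$.*

(b) *$d_n=O(\varepsilon_n)$ for some density with $C_f=D_f<\infty$.*

(c) *$r_n=O(\varepsilon_n)$ for some band-limited density.*

*For the sinc kernel,* (a) *amounts to $\sum_n n^{-3/2}\log(1/\varepsilon_n)<\infty$, and the density in* (b) *can then be chosen so that $d_n/\varepsilon_n\to1$.*

**Example 1.** For the trapezoidal kernel $K(x)=(\cos x-\cos2x)/(\pi x^2)$ we have $\omega_K(y)\sim y/\sqrt3$, so the test is $\sum n^{-3/2}\varepsilon_n^{-1}<\infty$. Hence $d_n=O(n^{-1/2}(\log n)^a)$ is attainable exactly when $a>1$. The order $n^{-1/2}$ that CMNP computed for the sinc kernel is therefore impossible with the trapezoidal kernel, whatever the band-limited density.

**Example 2.** Suppose that $-\log|1-\varphi_K(S_K+s)|$ is of exact order $s^{-\beta}$ as $s\downarrow0$, where $\beta>0$. This is typical of infinitely differentiable flat-top transforms. Then $\log\Lambda_K(\varepsilon)$ is of exact order $\varepsilon^{-\beta}$, and the test holds if and only if $\liminf\varepsilon_n(\log n)^{1/\beta}>0$. For such kernels, the loss from using the zero-bias bandwidth decreases at best logarithmically.

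The fastest orders in Theorem 1 require both $f$ and $K$ to have heavy tails. If either has a finite absolute moment of order $a\in(0,1]$, its transform is Hölder continuous of order $a$. Then $\omega_f(y)\omega_K(y)=O(y^a)$, and Lemma 3 below bounds $r_n$ and $d_n$ from below by a multiple of $n^{-1/(2a)}$.

The lower bounds on $d_n$ and $r_n$ do not use (1). That condition serves to identify $h_\star$ as the limit. Without it the limit may be larger, and may be reached at a finite sample size.

**Theorem 3.** *There are a superkernel with $0\le\varphi_K\le1$ and a band-limited density, with $S_K/D_f=1/2$, such that $h=1$ is the unique minimizer of $M_{f,n}$ for all large $n$. For these $n$ the optimal estimator is unbiased.*

## 3. Speed of Convergence to Zero

For general densities, $nh_{0,n}(f)\to\infty$ limits how fast the optimal bandwidth can decrease. It leaves room for orders such as $(\log n)/n$. The next result rules this order out and locates the boundary.

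**Theorem 4.** *Let $K$ be a kernel or the sinc kernel.*

(a) *For every density $f\in\mathcal L_2$,*

$$\sum_{n=1}^\infty\frac1{n(n+1)h_{0,n}(f)}\le(1+\|\varphi_K\|_\infty^2)\frac{R(f)}{R(K)}.$$

(b) *Suppose that $1-\varphi_K(t)=O(|t|^\delta)$ as $t\to0$, for some $\delta>0$. If $\{\varepsilon_n\}$ is a rate with $\sum_n1/(n^2\varepsilon_n)<\infty$, there is a density $f\in\mathcal L_2$ such that $h_{0,n}(f)\le\varepsilon_n$ for all large $n$.*

The assumption in (b) holds for superkernels, for the sinc kernel, and for kernels with a finite absolute moment of some positive order. For each of them, $nh_{0,n}(f)=O((\log n)^a)$ is possible if and only if $a>1$.

## 4. Proofs

Write $M_n=M_{f,n}$ and $h_n=h_{0,n}(f)$. By Parseval's identity, $M_n=B+V/n$, where

$$B(h)=\frac1\pi\int_0^\infty|\varphi_f(t)|^2\{1-\varphi_K(th)\}^2dt,\qquad
V(h)=\frac{R(K)}h-\frac1\pi\int_0^\infty|\varphi_f(t)|^2\varphi_K(th)^2dt.\tag{2}$$

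We have $0<V(h)\le R(K)/h$. By dominated convergence, $B$ is continuous, $B(0+)=0$ and $B(\infty)=R(f)$. For the sinc kernel, (2) gives the formula of Davis (1977),

$$M_n(h)=R(f)+\frac1{\pi n}\int_0^{1/h}\{1-(n+1)|\varphi_f(t)|^2\}dt.\tag{3}$$

This tends to infinity as $h\to0$ and to $R(f)$ from below as $h\to\infty$, so a minimizer exists in this case too.

As in CMNP, $B(h_n)\le M_n(h_n)\to0$. Hence, for $a>0$,

$$B>0\text{ on }[a,\infty)\quad\Longrightarrow\quad h_n<a\text{ for all large }n.\tag{4}$$

Until the end of the proof of Theorem 2, $f$ is band-limited, $K$ is a superkernel or the sinc kernel, and we rescale so that $S_K=D_f=1$. For $h\le1$ we then have $nM_n(h)=R(K)/h-R(f)$, so $h_n\ge1$. For $x\ge0$,

$$B(e^x)=\frac1\pi\int_0^xe^{-s}|\varphi_f(e^{-s})|^2\{1-\varphi_K(e^{x-s})\}^2ds.\tag{5}$$

If $\varphi_f$ has no zero in $(-1,1)$, then (4) and (5) give $h_n\to1$.

Let $\mathcal A=\{\varphi_g:g\in\mathcal L_1\}$, where $g$ may be complex, with norm $\|\varphi_g\|=\int|g|$. This is a Banach algebra. Translation, reflection and multiplication by $e^{iat}$ preserve its norm. A *triangle* on an interval is the function that vanishes off the interval, equals 1 at its midpoint, and is continuous and linear on each half. Every triangle has norm 1.

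The first assertion of the next lemma is a form of an inequality of Hardy and Littlewood (1932). We include a short proof by the classical factorization method. The use of factorization for compactly supported characteristic functions goes back to Boas and Kac (1945).

**Lemma 1.** *If $G\in\mathcal A$ vanishes on $(-\infty,0]$, then*

$$\int_0^\infty\Big(\frac1y\int_0^y|G|^2\Big)^{1/2}\frac{dy}y<\infty.$$

*Consequently $\int_0^1\omega_f(y)\,dy/y<\infty$, and $\int_0^1\omega_K(y)\,dy/y<\infty$ if $K$ is a superkernel.*

**Proof.** An integrable function whose Fourier transform vanishes on a half-line is the product of two square integrable functions whose transforms vanish on that half-line. This is the factorization $H^1=H^2\cdot H^2$; see Duren (1970, Chap. 11). Thus $G=\psi_1*\psi_2$, with $\psi_i\in\mathcal L_2$ supported in $[0,\infty)$.

On $(0,y)$ this convolution involves only the restrictions of the $\psi_i$ to $(0,y)$. Young's inequality $\|u*w\|_2\le\|u\|_{4/3}\|w\|_{4/3}$ gives

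$$\frac1y\Big(\frac1y\int_0^y|G|^2\Big)^{1/2}\le\prod_{i=1}^2\Big(\frac1y\int_0^y|\psi_i|^{4/3}\Big)^{3/4}.$$

Hardy's inequality for averages, with exponent $3/2$, states that

$$\int_0^\infty\Big(\frac1y\int_0^y|\psi_i|^{4/3}\Big)^{3/2}dy\le3^{3/2}\int_0^\infty|\psi_i|^2.$$

The first assertion follows by the Cauchy–Schwarz inequality.

For the density, take $G(u)=\varphi_f(1-u)$. Then $\omega_f(y)^2\le ey^{-1}\int_0^y|G|^2$ for $y\le1$. For a superkernel, take $G(u)=\{1-\varphi_K(1+u)\}\varphi_W(u)$, where $W$ is the trapezoidal kernel. Since $\varphi_W$ equals 1 on $[-1,1]$ and vanishes off $[-2,2]$, this $G$ belongs to $\mathcal A$ and vanishes for $u\le0$. Also $\omega_K(y)^2\le y^{-1}\int_0^{2y}|G|^2$ for $y\le1/2$. As $\omega_K$ is bounded, both consequences follow. ∎

For $0\le a<b$, let $\tau_{a,b}$ be the even function equal to 1 on $[0,a]$, to 0 on $[b,\infty)$, and linear in between. Part (a) below is the familiar bound for de la Vallée Poussin kernels. Part (b) lets us prescribe a characteristic function away from the origin.

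**Lemma 2.** (a) $\|\tau_{a,b}\|\le2+\log\{b/(b-a)\}$.

(b) *There is $\eta>0$ with the following property. If $G\in\mathcal A$ is real and even, vanishes off $[-1,1]$, and $\|G\|\le\eta$, then some symmetric density $f$ satisfies $\varphi_f\ge G$ everywhere and $\varphi_f(t)=G(t)$ for $|t|\ge1/4$.*

**Proof.** (a) The inverse transform of $\tau_{a,b}$ satisfies

$$\Big|\frac{\cos ax-\cos bx}{\pi(b-a)x^2}\Big|\le\frac1\pi\min\Big\{b,\frac1{|x|},\frac2{(b-a)x^2}\Big\}.$$

Splitting the integral at $|x|=1/b$ and $|x|=2/(b-a)$ bounds it by $(2/\pi)[2+\log\{2b/(b-a)\}]$, which suffices.

(b) The function $q_1(x)=2(x-\sin x)/(\pi x^3)$ has transform $(1-|t|)_+^2$. It is continuous, strictly positive, and asymptotic to $2/(\pi x^2)$. So $q(x)=q_1(x/4)/4$ is a density whose transform is nonnegative and vanishes for $|t|\ge1/4$. Also $|W|\le Aq$ for some constant $A$. Put $\eta=1/(1+2A)$.

Write $G=\varphi_g$, with $g$ real and even. Then $g=g*W$, so $|g|\le A\,|g|*q$. Set

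$$f=g+A\,|g|*q+\lambda q,\qquad\lambda=1-G(0)-A\|G\|.$$

Since $\lambda\ge A\|G\|$, this is a density, and $\varphi_f-G=\varphi_q(\lambda+A\varphi_{|g|})\ge0$. The difference vanishes for $|t|\ge1/4$. ∎

The third lemma connects the edges of the transforms to the MISE.

**Lemma 3.** *There are $x_0\in(0,1)$ and $C>0$, depending on $f$ and $K$, such that for all $n$:*

(a) *$R(K)x/2\le V(1)-V(e^x)\le2R(K)x$ for $0\le x\le x_0$;*

(b) *$\omega_f(y)^2\omega_K(y)^2\ge1/(8n)$ whenever $0<y\le x_0$ and $y\ge8r_n$;*

(c) $0<\min(r_n,1)\le Cd_n$.

**Proof.** By (2),

$$V(1)-V(e^x)=R(K)(1-e^{-x})-\frac1\pi\int_{e^{-x}}^1|\varphi_f(t)|^2\{1-\varphi_K(te^x)^2\}dt.$$

The integral is $o(x)$ as $x\downarrow0$, because $\varphi_K$ is bounded and $\varphi_f$ is continuous with $\varphi_f(1)=0$. This proves (a).

Let $v=V(1)=nM_n(1)$, so that $0<v\le R(K)$. For every $x$,

$$nB(e^x)+V(e^x)\ge nM_n(h_n)=\frac v{1+r_n}\ge v-R(K)r_n.$$

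Hence $nB(e^x)\ge R(K)(x/2-r_n)$ on $[0,x_0]$. Integrate over $[0,y]$, and use (5) and $R(K)\ge1/\pi$. For $y$ as in (b) we get

$$\frac n\pi\,y^2\omega_f(y)^2\omega_K(y)^2\ge n\int_0^yB(e^x)dx\ge R(K)\Big(\frac{y^2}4-r_ny\Big)\ge\frac{y^2}{8\pi}.$$

This proves (b). Since $\omega_f(y)\omega_K(y)\to0$ as $y\to0$, it also shows that $r_n>0$.

Finally, let $x_1=\min\{x_0,v/(4R(K))\}$. If $\log h_n\le x_1$, part (a) gives $nM_n(h_n)\ge v-2R(K)\log h_n\ge v/2$, and so $r_n\le4R(K)d_n/v$. Otherwise $d_n>x_1$. Part (c) holds in both cases. ∎

**Proof of Theorem 1.** Clearly (b) implies (c), and (c) implies (d) by Lemma 3(c).

*The lower bound.* Put $\bar r_n=\min_{m\le n}r_m$. Fix $y\in(0,x_0]$ and $\gamma>0$. If some $n$ has $8\bar r_n\le y$, let $N$ be the first one. Then $8r_N\le y$, and Lemma 3(b) gives

$$\sum_{n:\,8\bar r_n\le y}n^{-1-\gamma}\le\Big(1+\frac1\gamma\Big)N^{-\gamma}\le\Big(1+\frac1\gamma\Big)\{8\,\omega_f(y)^2\omega_K(y)^2\}^\gamma.\tag{6}$$

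If there is no such $n$, the sum is empty and the final bound still holds. Take $\gamma=1/4$ and integrate against $dy/y$. By the Cauchy–Schwarz inequality and Lemma 1,

$$\sum_nn^{-5/4}\log^+\frac{x_0}{8\bar r_n}\le5\cdot8^{1/4}\int_0^{x_0}\{\omega_f(y)\omega_K(y)\}^{1/2}\frac{dy}y<\infty.$$

This shows that (d) implies (a). The sequence $L_n=\log^+(1/\bar r_n)$ is nondecreasing, so

$$4n^{-1/4}L_n\le\sum_{m\ge n}m^{-5/4}L_m\to0.$$

Together with Lemma 3(c), this proves the last assertion of the theorem.

*Construction of the kernel.* Assume (a), and put

$$\rho_n=1+\Big(1+\frac1n\Big)\varepsilon_n,\qquad\ell_n=2+\log\frac{\rho_n}{\rho_n-\rho_{n+1}}.$$

Since $\rho_n-\rho_{n+1}\ge\varepsilon_n/\{n(n+1)\}$, the $\rho_n$ decrease strictly to 1. By Lemma 2(a),

$$\max\{\|\tau_{\rho_{n+1},\rho_n}\|,\ \|\tau_{1/\rho_n,1/\rho_{n+1}}\|\}\le\ell_n\le\log(1/\varepsilon_n)+2\log(n+1)+O(1).\tag{7}$$

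In particular $\sum n^{-5/4}\ell_n<\infty$, so the series

$$\varphi_K=\sum_{n\ge1}\{n^{-1/4}-(n+1)^{-1/4}\}\,\tau_{\rho_{n+1},\rho_n}$$

converges in $\mathcal A$. Its sum has compact support, equals 1 on $[0,1]$, is nonincreasing on $[0,\infty)$, and satisfies

$$1-\varphi_K(\rho_n)=n^{-1/4}.\tag{8}$$

Its inverse transform $K$ is symmetric, integrable, bounded and continuous. As $0\le\varphi_K\le1$, we have $0<R(K)\le K(0)$. Thus $K$ is a superkernel with $S_K=T_K=1$.

*Construction of the density.* On $[0,\infty)$ define

$$H_n=(n-1)(1-\varphi_K)^2+2(1-\varphi_K).$$

This function is bounded, continuous, nondecreasing and zero on $[0,1]$. By (2), every band-limited density satisfies

$$\pi nM_n(h)=\frac{\pi R(K)}h-\pi R(f)+\int_0^\infty|\varphi_f(s)|^2H_n(sh)\,ds.\tag{9}$$

Let $\Gamma_n=\int_1^{\rho_n}t\,dH_n(t)$. From (8) and $\rho_n\to1$ we get $\Gamma_n\sim H_n(\rho_n)\sim n^{1/2}$. Moreover,

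$$\Gamma_{n+1}-\Gamma_n=\int_1^{\rho_{n+1}}t\,d\{(1-\varphi_K)^2\}(t)-\int_{\rho_{n+1}}^{\rho_n}t\,dH_n(t).$$

The first integral is asymptotic to $n^{-1/2}$. The second is asymptotic to

$$(n-1)\{n^{-1/2}-(n+1)^{-1/2}\}+2\{n^{-1/4}-(n+1)^{-1/4}\}\sim\tfrac12n^{-1/2}.$$

So $\Gamma_{n+1}-\Gamma_n\sim\frac12n^{-1/2}$. The numbers $a_n=\{\pi R(K)/\Gamma_n\}^{1/2}$ therefore tend to zero and satisfy

$$a_n-a_{n+1}\sim\tfrac14\{\pi R(K)\}^{1/2}n^{-5/4}.$$

By (7), we can choose $N$ so large that

$$G=\sum_{n\ge N}(a_n-a_{n+1})\,\tau_{1/\rho_n,1/\rho_{n+1}}\tag{10}$$

has positive coefficients and norm at most $\eta$. On $[0,\infty)$ the function $G$ is nonincreasing. It is positive on $[0,1)$, strictly decreasing on $[1/\rho_N,1]$, and zero from 1 onward. Also $G(1/\rho_n)=a_n$ for $n\ge N$.

Let $f$ be the density given by Lemma 2(b). Then $\varphi_f>0$ on $(-1,1)$, so $C_f=D_f=1$ and $h_n\to1$.

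*Location of the minimizer.* Let $1\le h<4$. Only $s>1/4$ contributes to the integral in (9), so we may replace $\varphi_f$ by $G$ there. By Fubini's theorem the integral equals $\int_1^\infty\int_{t/h}^\infty G(s)^2ds\,dH_n(t)$. Differentiation gives

$$\pi nh^2M_n'(h)=F_n(h)-a_n^2\Gamma_n,\qquad F_n(h)=\int_1^htG(t/h)^2\,dH_n(t).$$

The function $F_n$ is nondecreasing. For $n>N$ and $1<t<\rho_n$ we have $G(t/\rho_n)<a_n<G(t/\rho_n^2)$, and therefore

$$F_n(\rho_n)<a_n^2\Gamma_n<F_n(\rho_n^2).$$

For large $n$, then, $M_n$ is strictly decreasing on $[1,\rho_n]$ and strictly increasing on $[\rho_n^2,4)$. Since $1\le h_n\to1$, it follows that $\rho_n\le h_n\le\rho_n^2$ eventually. Now $\rho_n-1\ge\varepsilon_n$ and $\rho_n^2-1\sim2\varepsilon_n$, which proves (b). ∎

**Proof of Theorem 2.** By Lemma 3(c), (b) implies (c).

Inequality (6) used only Lemma 3, so it also holds for the sinc kernel. Take $\gamma=1/2$, divide by $y\omega_K(y)$, and integrate over $(0,x_0]$. This gives

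$$\sum_nn^{-3/2}\{\Lambda_K(8\bar r_n)-\Lambda_K(x_0)\}_+\le3\sqrt8\int_0^{x_0}\omega_f(y)\frac{dy}y<\infty.$$

Since $\Lambda_K$ is finite and nonincreasing, (c) implies (a).

Now assume (a), and let $\sigma(y)=\sum_{n:\,c\varepsilon_n\le y}n^{-3/2}$. This function is nondecreasing, and

$$\int_0^1\frac{\sigma(y)}{y\,\omega_K(y)}dy<\infty,\qquad\sigma(y)\ge n^{-1/2}\quad\text{for }y\ge c\varepsilon_n.\tag{11}$$

Put $y_j=2^{-j}$. As $y\omega_K(y)^2$ is nondecreasing, $\omega_K\le\sqrt2\,\omega_K(y_j)$ on $[y_j/2,y_j]$. So (11) shows that $\sum_j\sigma(y_j/2)/\omega_K(y_j)<\infty$. Choose positive $m_j\to\infty$ so slowly that

$$b_j=m_j\,\sigma(y_j/2)/\omega_K(y_j)$$

is still summable.

For $j\ge4$, let $\psi_j$ be the sum of the triangle on $[1-8y_j,1]$ and its reflection. Then $\|\psi_j\|\le2$, and $\psi_j(e^{-s})\ge1/8$ for $y_j\le s\le4y_j$. For a small enough $\lambda>0$, Lemma 2(b) applies to

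$$G=\lambda\Big(\tau_{0,1}+\sum_{j\ge4}b_j\psi_j\Big).$$

The resulting density has $\varphi_f>0$ on $(-1,1)$, so $C_f=D_f=1$ and $h_n\to1$.

For $2y_j\le x\le4y_j$, restrict the integral in (5) to $x-y_j\le s\le x$. We obtain

$$B(e^x)\ge\frac{e^{-1/4}}{\pi}\Big(\frac{\lambda b_j}8\Big)^2y_j\,\omega_K(y_j)^2\ge c'm_j^2\,x\,\sigma(x/8)^2,$$

where $c'>0$ does not depend on $j$ or $x$. By (11) and $m_j\to\infty$, there is $x_2\in(0,x_0]$ such that

$$nB(e^x)>2R(K)x\qquad\text{whenever }8c\varepsilon_n\le x\le x_2.$$

For these $x$, Lemma 3(a) gives $M_n(e^x)>M_n(1)$. Thus $\log h_n<8c\varepsilon_n$ for large $n$, proving (b).

For the sinc kernel, $\omega_K=1$ and $\Lambda_K(\varepsilon)=\log^+(1/\varepsilon)$. Suppose the series converges, and take $a_n=(n+1)^{-1/2}$ in (10), with $\rho_n$ as before. By (7), $\|G\|\le\eta$ for large $N$, and Lemma 2(b) gives a density with $C_f=D_f=1$ and $h_n\to1$. By (3),

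$$\pi nh^2M_n'(h)=(n+1)G(1/h)^2-1,\qquad1\le h<4.$$

For large $n$ this is negative for $h<\rho_n$ and positive for $h>\rho_n$. Hence $d_n=(1+1/n)\varepsilon_n$ eventually. ∎

**Proof of Theorem 3.** We interlace the supports of $\varphi_f$ and $1-\varphi_K$ so finely that every small increase of the bandwidth creates a large bias.

For $j\ge1$, let $\chi_j$ be the triangle on

$$I_j=\Big[\frac12+\frac1{4(j+1)},\ \frac12+\frac1{4j}\Big].$$

Write $\sin_\pm=\max(\pm\sin,0)$. Define even functions $P$ and $Q$ by

$$P(t)=\sum_jj^{-2}\chi_j(t)\sin_+(2^jt),\qquad Q(t)=\sum_jj^{-2}\chi_j(t)\sin_-(2^jt),\qquad t\ge0.$$

The Fourier series of $\sin_\pm$ converge absolutely, so the norms of $\chi_j(t)\sin_\pm(2^jt)$ are bounded in $j$. Thus $P,Q\in\mathcal A$. Both take values in $[0,1]$ and vanish unless $1/2<|t|<3/4$. Also $PQ=0$.

Set $\varphi_K=\tau_{1,2}-Q$. This has compact support and values in $[0,1]$, so it defines a superkernel, with $S_K=1/2$. Let $\psi$ be the sum of the triangle on $[3/4,1]$ and its reflection. Obtain $f$ from Lemma 2(b) with $G=\lambda(P+\psi)$, where $\lambda>0$ is small. Then $D_f=1$ and $\varphi_f(1-\varphi_K)=0$. The bandwidth $h=1$ therefore gives an unbiased estimator.

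For small $x>0$, choose $j$ with $1\le2^jx<2$. Let $E_j$ be the set of $t$ in the middle half of $I_j$ for which

$$2^jt\in[\pi-1/4,\ \pi-1/8]\pmod{2\pi}.$$

The length of $I_j$ is of order $j^{-2}$, which is much larger than $2^{-j}$. So, for large $j$, the measure of $E_j$ is at least a fixed positive multiple of $j^{-2}$, and $\chi_j(t)$ and $\chi_j(t(1+x))$ are at least $1/4$ on $E_j$. For $t\in E_j$ we also have $2^jtx\in[1/2,3/2]$, whence

$$2^jt(1+x)\in[\pi+1/4,\ \pi+11/8]\pmod{2\pi}.$$

Thus $P(t)$ and $Q(t(1+x))$ are both at least a fixed positive multiple of $j^{-2}$ on $E_j$. By (2), $B(1+x)\ge c_1j^{-10}$ for some $c_1>0$. It follows that $B(1+x)/x\to\infty$ as $x\downarrow0$.

For every $h>1$, frequencies $t$ just below 1 show that $B(h)>0$. Since $B$ is continuous and $B(\infty)>0$, there is $c_2>0$ with

$$B(h)\ge c_2(1-1/h)\qquad\text{for all }h>1.$$

Finally, $|\varphi_K|\le1$ gives $V(h)\ge R(K)/h-R(f)$, with equality at $h=1$. Therefore

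$$n\{M_n(h)-M_n(1)\}\ge nB(h)-R(K)(1-1/h).$$

The right side is positive for $h<1$. It is also positive for $h>1$ once $n>R(K)/c_2$. ∎

**Proof of Theorem 4.** (a) By optimality of $h_{n+1}$,

$$M_n(h_n)-M_{n+1}(h_{n+1})\ge M_n(h_n)-M_{n+1}(h_n)=\frac{V(h_n)}{n(n+1)}.$$

Sum over $n$, and use $M_1(h_1)\le R(f)$ and $V(h)\ge R(K)/h-\|\varphi_K\|_\infty^2R(f)$.

(b) We may assume $\delta\le1/4$ and $u_n:=1/\varepsilon_n\ge1$. For $s>0$, let $\zeta(s)=\{1-\varphi_K(s)\}^2-I_{(1,\infty)}(s)$. This is bounded, is $O(s^{2\delta})$ near zero, and is $O(|\varphi_K(s)|)$ for $s>1$. Since $\varphi_K\in\mathcal L_2$,

$$Z=\int_0^\infty|\zeta(s)|\max(s^\delta,s^{-\delta})\frac{ds}s<\infty.$$

Fix $\theta\in(0,\delta/2]$ with $(4^\theta-1)Z\le1/4$. Choose positive $m_n\uparrow\infty$ so that $w_n=m_nu_n/n^2$ is summable, and define

$$p(t)=\sum_nw_nu_n^{-\theta}(1+t)^{\theta-1}(1+t/u_n)^{-2\theta},\qquad t\ge0.$$

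After multiplying the $m_n$ by a constant, we have $p(0)=1$. The integral of the $n$th term is at most $w_n\int_0^\infty s^{\theta-1}(1+s)^{-2\theta}ds$, so $p$ is integrable.

Each term is log-convex and decreasing. Hence $p$ is log-convex, and $\sqrt p$ is continuous, convex and decreases to zero. By Pólya's criterion (Feller (1971, Chap. XV)), $\sqrt{p(|t|)}$ is a characteristic function. Being square integrable, it belongs to a density $f\in\mathcal L_2$.

If $u\le u_n$ and $k\ge n$, the $k$th term of $p(u)$ is at least its value at $u_k$. Thus

$$p(u)\ge\frac14\sum_{k\ge n}\frac{w_k}{u_k}\ge\frac{m_n}{4n},\qquad 0\le u\le u_n.\tag{12}$$

Let $E(t)=tp(t)$, which is bounded by $\sum w_n$. For each term of $E$, the derivative of its logarithm with respect to $\log t$ is

$$\frac{1+\theta t}{1+t}-\frac{2\theta t}{u_n+t}.$$

This lies in $[-2\theta,2\theta]$ for $t\ge1/\theta$. Consequently,

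$$|\log E(t)-\log E(t')|\le2\theta\,|\log(t/t')|,\qquad t,t'\ge1/\theta.\tag{13}$$

By (2),

$$\pi\Big\{B\Big(\frac1u\Big)-B\Big(\frac1{2u}\Big)\Big\}=\int_u^{2u}E(t)\frac{dt}t+\int_0^\infty\{E(us)-E(2us)\}\zeta(s)\frac{ds}s.$$

Let $u\ge1/\theta$. By (13), the first integral is at least $4^{-\theta}(\log2)E(u)\ge E(u)/2$. The part of the second integral over $s\ge1/(\theta u)$ has absolute value at most $(4^\theta-1)ZE(u)\le E(u)/4$. The remaining part is $O(u^{-2\delta})$. This is $o(E(u))$, since (13) bounds $E(u)$ below by a positive multiple of $u^{-\delta}$. The whole expression is therefore at least $E(u)/5$ for all $u\ge u_0$, say.

For $u_0\le u\le u_n$, inequality (12) and $0<V(h)\le R(K)/h$ now give

$$M_n\Big(\frac1u\Big)-M_n\Big(\frac1{2u}\Big)\ge\frac un\Big\{\frac{m_n}{20\pi}-2R(K)\Big\}.$$

This is positive for large $n$, so $1/h_n\notin[u_0,u_n]$. As $\varphi_f$ has no zeros, $B$ is positive everywhere, and (4) shows that $h_n\to0$. Hence $h_n<1/u_n=\varepsilon_n$ for all large $n$. ∎
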